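\documentclass[10pt,conference,compsocconf]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,booktabs,cite,url}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\operatorname{E}}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\IM}{\operatorname{Im}}
\newcommand{\eps}{\epsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\leader}[1]{\medskip\noindent\textsc{#1}}

\begin{document}

\title{R\'enyi Privacy Ledgers and Their Optimal Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
R\'enyi differential privacy tracks a composite mechanism by adding short vectors of divergences. We determine how accurately such vectors can describe the optimal $(\eps,\delta)$ curve of a composition whose components have dominating pairs fixed in advance. For $\eps$ in a fixed range $[0,\bar\eps]$, $\bar\eps\ge2$, the exact divergences at $m$ explicit \emph{complex} orders recover $\delta$ to within $O(m^{-3/2})$, regardless of the type and number of components. Orders drawn at random, independently of the components, give expected error $O(m^{-2})$.

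Both rates are optimal, up to constants, among all continuous summaries of $O(m)$ real numbers that compose exactly under some rule. Real orders are exponentially weaker: any fixed $m$ of them leave a worst-case error of $\Omega(1/\log m)$. If $\eps$ may be off by $\Delta$, then $O(\Delta^{-1}\log^2(1/\gamma))$ orders give error $\gamma$, while a deterministic summary of this kind needs $\Omega(1/\Delta)$ numbers when $\gamma\le\Delta^3$.
\end{abstract}

\section{Introduction}

Pure differential privacy~\cite{DMNS06} comes with a simple method of bookkeeping. Each mechanism reports one number, and the numbers are added. The total is a valid guarantee, but for a long composition it is far from the best one.

Mironov~\cite{Mir17} proposed reporting a short vector instead: the R\'enyi divergences at a handful of agreed orders. These vectors also add. He observed in an example that thirteen orders did about as well as the whole R\'enyi curve, and asked for formal bounds on the tightness of guarantees obtained from selected orders.

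Later work raised the standard of tightness. The benchmark is now the exact $(\eps,\delta)$ curve of the composition, which upper bounds on R\'enyi divergences cannot reach even if all orders are used. Accountants that do reach it work with an entire distribution or an entire function. This leaves a basic question. Can a short vector, whose format is chosen before the mechanisms are known, compose by addition and still be tight? If so, how short can it be, and are R\'enyi divergences the right entries?

We answer these questions in the standard model of tight accounting, where each component has a dominating pair of distributions fixed in advance. We call a continuous summary that composes exactly a \emph{ledger}, and measure its error in $\delta$ over a fixed range $0\le\eps\le\bar\eps$ with $\bar\eps\ge2$.

Our main finding is that R\'enyi divergences form an optimal ledger once their orders are allowed to be complex. Their exact values at $m$ explicit orders have error $O(m^{-3/2})$ for every composition. No assumption is made on tails, on smoothness, or on the number of components. No deterministic ledger of comparable size has a better rate, whatever its entries and its composition rule.

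With random orders, independent of the components, the optimal expected error is $\Theta(m^{-2})$. Up to logarithmic factors, the resulting vector is as short as any description of the privacy curve, including descriptions that cannot be composed. In contrast, $m$ fixed real orders leave a worst-case error of $\Omega(1/\log m)$.

The paper is organized as follows. Section~\ref{s:background} reviews privacy accounting. Section~\ref{s:ledgers} defines ledgers and summarizes our bounds in Table~\ref{tab:summary}. Section~\ref{s:upper} converts R\'enyi ledgers to $(\eps,\delta)$ guarantees, including two forms suited to very small $\delta$. Section~\ref{s:lower} proves lower bounds for all ledgers, and Section~\ref{s:real} treats real orders. Section~\ref{s:basic} gives multiplicative accuracy for compositions of pure and Gaussian mechanisms, for a range of optimal orders. Section~\ref{s:discussion} discusses the scope of the results, and Section~\ref{s:conclusions} lists open questions.

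\section{Privacy Accounting and Its Flavors}\label{s:background}

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. Logarithms are natural.

\leader{Privacy curves.} A \emph{pair} $A=(P,Q)$ consists of two distributions on one space. Its \emph{privacy loss} is $L=\log(P(X)/Q(X))$ for $X\sim P$, which may equal $+\infty$.

\begin{definition}[Privacy curve]
For real $\eps$,
\[
\delta_A(\eps)\triangleq\sup_{S}\{P(S)-e^\eps Q(S)\}=\E\,(1-e^{\eps-L})_+ .
\]
The pair $A$ \emph{dominates} a mechanism $f$ if $\delta_{(f(D),f(D'))}\le\delta_A$ pointwise for all adjacent $D,D'$.
\end{definition}

The curve is non-increasing, $1$-Lipschitz, and takes values in $[0,1]$. A mechanism dominated by $A$ is $(\eps,\delta_A(\eps))$-DP for all $\eps\ge0$.

Suppose that the $j$th step of an adaptive composition is dominated by $A_j$ for every history. Then the composition is dominated by the product $A_1\otimes\dots\otimes A_k$~\cite{DRS22,ZDW22}. Steps that sample independently from $P_j$ or $Q_j$ attain this bound. Computing the curve of the product is therefore the problem of optimal composition, which is \#P-hard to solve exactly~\cite{MV16}.

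\leader{R\'enyi differential privacy~\cite{Mir17}.} For $\alpha>1$, let $D_\alpha(A)=\frac1{\alpha-1}\log\E e^{(\alpha-1)L}$. This quantity adds under products, and it yields
\begin{equation}\label{eq:rdp}
\delta_A(\eps)\le B_\alpha(\eps)\triangleq e^{(\alpha-1)(D_\alpha(A)-\eps)}.
\end{equation}
The same idea underlies the moments accountant~\cite{Abadi16} and zero-concentrated DP~\cite{BS16}. The conversion has since been sharpened~\cite{CKS20,ALCKS21}, and Riess et al.~\cite{Riess26} identified the best trade-off function implied by an RDP curve. Conversions from upper bounds remain lossy~\cite{BBGHS20,ZDW22}.

\leader{Numerical accountants.} Another approach discretizes the law of $L$ and convolves~\cite{SMM19,KJH20}. Discretization errors accumulate, so the grid depends on the number $k$ of components. For $k$-fold self-composition at fixed accuracy, Gopi et al.~\cite{GLW21} use memory $\tilde O(\sqrt k)$, and Ghazi et al.~\cite{GKKM22} use $\mathrm{polylog}(k)$.

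\leader{Characteristic functions.} Closest to this paper is the work of Zhu, Dong, and Wang~\cite{ZDW22}. They track the characteristic function of $L$, which amounts to R\'enyi divergences along a vertical line of complex orders. Its logarithm adds, and numerical integration recovers the curve. Alghamdi et al.~\cite{SPA23} evaluate a related contour integral by the saddle-point method. The use of complex orders and Fourier inversion is due to these works. Our contribution is a finite set of orders that serves all compositions, together with matching bounds on its size.

\leader{Approximation and sketching.} Several of our tools come from other fields. Ismagilov~\cite{Ism74} discovered that scattered frequencies approximate a periodic function with a corner better than consecutive ones do. Maiorov~\cite{Mai86} obtained the rate $m^{-3/2}$ in that setting. Randomly dilated grids are used in numerical integration~\cite{KN17}, and our analysis of them resembles that of the Count-Min sketch~\cite{CM05}.

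Our reduction from ledgers to linear measurements is a topological counterpart of a result on turnstile streams~\cite{LNW14}. After that reduction we use standard arguments for widths~\cite{Pin85,Hei92}, a determinant potential familiar from online row sampling~\cite{CMP16}, and the usual packing of convex functions~\cite{Bro76}.

\section{R\'enyi Ledgers}\label{s:ledgers}

\begin{definition}[R\'enyi ledger]
The \emph{moment} of a pair $A$ at a complex order $z$ is
\[
H_A(z)\triangleq\E\big[e^{(z-1)L};\,L<\infty\big],
\]
whenever the expectation converges absolutely. The \emph{R\'enyi ledger} with orders $z_1,\dots,z_m$ is the vector $(H_A(z_j))_{j\le m}$.
\end{definition}

If $L$ is finite and $\alpha>1$, then $H_A(\alpha)=e^{(\alpha-1)D_\alpha(A)}$. Since $\E e^{-L}\le1$, we have $|H_A(z)|\le1$ on the line $\RE z=1/2$. Moments on this line exist for every pair, even when all divergences of order above $1$ are infinite.

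\leader{Composition.} The loss of a product is a sum of independent losses. Hence
\[
H_{A\otimes B}(z)=H_A(z)H_B(z).
\]
Equivalently, the values $(z-1)D_z\triangleq\log H(z)$ add modulo $2\pi\ii$. We store moments to avoid branches and zeros of the logarithm.

\leader{Post-processing.} A pair that dominates a mechanism dominates all its post-processings. Its ledger remains valid for them.

\leader{General ledgers.} Our lower bounds apply to a much larger class of summaries. The only regularity we require concerns one family of pairs. Fix $v_1,\dots,v_N>1$. For $\theta\in(0,\infty)^N$, define the \emph{Poisson pair}
\[
A_\theta\triangleq\Big(\bigotimes_i\mathrm{Poi}(\theta_i),\ \bigotimes_i\mathrm{Poi}(\theta_i/v_i)\Big).
\]

\begin{definition}[Ledger]\label{def:ledger}
A \emph{ledger of size} $m\ge1$ is a map $S$ from a class of pairs to $\mathbb R^m$. The class contains the Poisson pairs and is closed under products. We require that
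\begin{enumerate}
\item $S(A)$ depends only on the law of the privacy loss;
\item $S(A\otimes B)$ is a function of $S(A)$ and $S(B)$;
\item $\theta\mapsto S(A_\theta)$ is continuous for all $N$ and $v_1,\dots,v_N$.
\end{enumerate}
A \emph{decoder} computes an estimate $\hat\delta(\eps)$ from $S(A)$ and $\eps$. A \emph{random ledger} draws the ledger and its decoder independently of $A$, with the estimates jointly measurable.
\end{definition}

A R\'enyi ledger with $m$ orders has size $2m$. The definition also covers cumulants and mixtures of divergences that are finite and continuous on Poisson pairs. Neither the composition rule nor the decoder needs to be linear.

\begin{table*}
\centering
\begin{tabular}{llll}
\toprule
\textbf{Quantity} & \textbf{R\'enyi ledger} & \textbf{Lower bound} & \textbf{Lower bound applies to}\\
\midrule
Error with $m$ fixed entries & $O(m^{-3/2})$ & $\Omega(m^{-3/2})$ & all deterministic ledgers\\
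Expected error with $m$ random entries & $O(m^{-2})$ & $\Omega(m^{-2})$ & all random ledgers\\
Bits for error $\gamma$ on the whole range, public coins & $O(\gamma^{-1/2}\log^2(1/\gamma))$ & $\Omega(\gamma^{-1/2})$ & all descriptions\\
Entries for slack $\Delta$ in $\eps$ and error $\gamma\le\Delta^3$ & $O(\Delta^{-1}\log^2(1/\gamma))$ & $\Omega(\Delta^{-1})$ & all deterministic ledgers\\
Error with $m$ fixed real orders & & $\Omega(1/\log m)$ & all decoders\\
\bottomrule
\end{tabular}
\medskip
\caption{Worst-case accounting for $0\le\eps\le\bar\eps$, where $\bar\eps\ge2$ is fixed.}\label{tab:summary}
\end{table*}

\section{R\'enyi Ledgers and $(\eps,\delta)$-DP}\label{s:upper}

The privacy curve is the expectation of a function with one corner. A ledger supplies expectations of exponentials. We therefore need a short sum of exponentials that approximates such a function on the whole real line.

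\begin{lemma}\label{lem:sparse}
Suppose that $G$ is smooth and $|G^{(r)}(t)|\lesssim(1+|t|)^{-2-r}$ for $0\le r\le4$. Let $g(y)=\frac1{2\pi}\int G(t)e^{\ii ty}\dd t$. For every $m\ge1$ there are at most $m$ real nodes $t_j$, not depending on $G$, and coefficients $c_j$ with $\sum_j|c_j|\lesssim1$, such that for all real $y$
\[
\Big|g(y)-\sum_jc_je^{\ii t_jy}\Big|\lesssim m^{-3/2}(1+y^2).
\]
There is also a random choice of such nodes and coefficients for which the left-hand side has expectation $\lesssim m^{-2}(1+y^2)$ for every $y$.
\end{lemma}

The proof is in the Appendix. It splits the frequencies into dyadic bands and samples the high bands sparsely, which creates spurious copies of the corner. Quadratically spaced nodes flatten these copies. Equally spaced nodes with a random step move them to random locations.

\begin{proposition}[From a ledger to the privacy curve]\label{prop:main}
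For every $m\ge1$ there are at most $m$ orders on the line $\RE z=1/2$, and a decoder, such that for every pair $A$ and every $\eps\ge0$
\[
|\hat\delta(\eps)-\delta_A(\eps)|\lesssim e^\eps m^{-3/2}.
\]
With at most $m$ random orders on this line, $\E|\hat\delta(\eps)-\delta_A(\eps)|\lesssim e^\eps m^{-2}$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:sparse} to $G(t)=2/(1+t^2)$, for which $g(y)=e^{-|y|}$. Put $Y=(L-\eps)/2$. Since $\min(1,e^{-2y})=e^{-y}g(y)$,
\[
1-\delta_A(\eps)=\E[e^{-Y}g(Y);\,L<\infty].
\]
Set $z_j=(1+\ii t_j)/2$ and
\begin{equation}\label{eq:decoder}
\hat\delta(\eps)\triangleq1-\RE\sum_jc_j\,e^{-(z_j-1)\eps}H_A(z_j).
\end{equation}
The sum equals $\E[e^{-Y}\sum_jc_je^{\ii t_jY};\,L<\infty]$. The error is thus at most a constant times $m^{-3/2}$ times
\[
\E[e^{-Y}(1+Y^2);\,L<\infty]\lesssim\E[1+e^{-2Y}]\le1+e^\eps.
\]
For random orders, exchange the two expectations and argue in the same way.
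\end{proof}

The proposition applies directly to $A=A_1\otimes\dots\otimes A_k$. Approximation takes place only once, in the decoder, so $k$ does not enter the error.

The decoder is also stable. An error of $\rho$ in each moment changes~(\ref{eq:decoder}) by $O(e^{\eps/2}\rho)$. Moments lie in the unit disc, where rounding errors at most add under multiplication. For bounded $\eps$ and accuracy $\gamma$, it suffices to keep $O(\log(k/\gamma))$ bits per entry while composing and $O(\log(1/\gamma))$ bits afterwards.

\begin{corollary}\label{cor:whole}
Fix $\bar\eps$, and let $0<\gamma,\beta\le1/2$. For every pair, a R\'enyi ledger with $O_{\bar\eps}(\gamma^{-1/2}\log\frac1{\gamma\beta})$ random orders has error at most $\gamma$ on all of $[0,\bar\eps]$ with probability at least $1-\beta$.
\end{corollary}

\begin{proof}
Choose $m=O_{\bar\eps}(\gamma^{-1/2})$ so that the expected error is at most $\gamma/8$. At each $\eps$, the error exceeds $\gamma/2$ with probability at most $1/4$. Take the median of $O_{\bar\eps}(\log\frac1{\gamma\beta})$ independent copies. With probability at least $1-\beta$, it has error at most $\gamma/2$ at every point of a grid of step $\gamma/2$. Round $\eps$ to this grid and use the Lipschitz property.
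\end{proof}

In applications $\delta$ is tiny, while a small error in $\eps$ is harmless. Allowing such an error, as in~\cite{GLW21}, makes the dependence on $\gamma$ polylogarithmic.

\begin{proposition}[Slack in $\eps$]\label{prop:slack}
Let $0<\Delta,\gamma\le1/2$ and $\bar\eps\ge0$. There are $O((\bar\eps+\log\frac1\gamma)^2/\Delta)$ fixed orders and a decoder such that, for every pair $A$ and every $\eps\in[0,\bar\eps]$,
\begin{equation}\label{eq:slack}
\delta_A(\eps+\Delta)-\gamma\le\hat\delta(\eps)\le\delta_A(\eps-\Delta)+\gamma.
\end{equation}
\end{proposition}

\begin{proof}
Let $\Lambda=\bar\eps+\log(C/\gamma)$ for a large constant $C$. Let $\sigma=\Delta/\sqrt{2\Lambda}$ and $Z\sim N(0,1)$. Since $\Pr[\sigma Z>\Delta]\le e^{-\Lambda}\le\gamma/2$, the smoothed curve $\tilde\delta(\eps)=\E\delta_A(\eps-\sigma Z)$ satisfies~(\ref{eq:slack}) with $\gamma/2$ in place of $\gamma$. It remains to compute $\tilde\delta$ to within $\gamma/2$.

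Put $X=L-\eps$ and $g(x)=e^{x/2}\E\min(1,e^{-x-\sigma Z})$. Then
\[
1-\tilde\delta(\eps)=\E[e^{-X/2}g(X);\,L<\infty].
\]
We have $0\le g(x)\le2e^{-|x|/2}$, and the Fourier transform of $g$ is
\[
G(t)=\frac{\exp(\sigma^2(1/2-\ii t)^2/2)}{1/4+t^2}.
\]
With $t_j=\pi j/\Lambda$, Poisson summation gives
\[
\frac1{2\Lambda}\sum_{j\in\mathbb Z}G(t_j)e^{\ii t_jx}=\sum_{\ell\in\mathbb Z}g(x+2\Lambda\ell).
\]
The terms with $\ell\ne0$ total $O(e^{|x|/2-\Lambda})$. The terms with $|t_j|>2\Lambda/\Delta$ total $O(e^{-\Lambda})$, because $\sigma^2t_j^2/2>\Lambda$ for them. The remaining $O(\Lambda^2/\Delta)$ terms on the left therefore approximate $g(x)$ to within $O(e^{|x|/2-\Lambda})$.

Use them in~(\ref{eq:decoder}), with $z_j=1/2+\ii t_j$ and $c_j=G(t_j)/(2\Lambda)$. The distance from $\tilde\delta(\eps)$ is $\lesssim e^{-\Lambda}\E[1+e^{-X}]\lesssim e^{\bar\eps-\Lambda}$, which is at most $\gamma/2$ for large $C$.
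\end{proof}

A second way to handle small $\delta$ is to supplement a real order $\alpha$ with complex orders of the same real part. The error then scales with the RDP bound~(\ref{eq:rdp}). Write $K(\lambda)=\log H_A(1+\lambda)$.

\begin{proposition}[Refining an RDP bound]\label{prop:refine}
Let $\alpha=1+\lambda\ge2$ and $m\ge1$. There are at most $m$ orders with real part $\alpha$, and a decoder, with the following property. If $D_{\alpha'}(A)<\infty$ for some $\alpha'>\alpha$, then for all $\eps$
\begin{multline*}
|\hat\delta(\eps)-\delta_A(\eps)|\lesssim m^{-3/2}\,\frac{B_\alpha(\eps)}{\lambda}\\
\cdot\big(1+\lambda^2K''(\lambda)+\lambda^2(K'(\lambda)-\eps)^2\big).
\end{multline*}
With random orders, the bound holds in expectation with $m^{-2}$ in place of $m^{-3/2}$.
\end{proposition}

\begin{proof}
The function $g(y)=\lambda e^{-y}(1-e^{-y/\lambda})_+$ has transform
\[
G(t)=\frac1{(1+\ii t)(1+1/\lambda+\ii t)}.
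\]
It satisfies the hypothesis of Lemma~\ref{lem:sparse} uniformly in $\lambda\ge1$. With $Y=\lambda(L-\eps)$, we have $\delta_A(\eps)=\lambda^{-1}\E e^Yg(Y)$. Take $z_j=\alpha+\ii\lambda t_j$ and
\[
\hat\delta(\eps)=\lambda^{-1}\RE\sum_jc_je^{-(z_j-1)\eps}H_A(z_j).
\]
The error is $\lesssim m^{-3/2}\lambda^{-1}\E e^Y(1+Y^2)$, and likewise in the random case. Finally, $\E e^Y=B_\alpha(\eps)$, and under the law tilted by $e^{\lambda L}$ the loss has mean $K'(\lambda)$ and variance $K''(\lambda)$.
\end{proof}

\section{Lower Bounds for All Ledgers}\label{s:lower}

We first show that exact composition forces a ledger to be no more informative, on Poisson pairs, than a list of linear measurements. Abbreviate $S(A_\theta)$ to $S(\theta)$.

\begin{lemma}\label{lem:linear}
For every ledger of size $m$ and every Poisson family, there is a subspace $W\subseteq\mathbb R^N$ of codimension at most $m$ such that $S(\theta)=S(\theta')$ whenever $\theta,\theta'\in(0,\infty)^N$ and $\theta-\theta'\in W$.
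\end{lemma}

\begin{proof}
The losses of $A_\theta\otimes A_\phi$ and $A_{\theta+\phi}$ have the same law. Hence, for positive vectors,
\begin{equation}\label{eq:translate}
S(\theta)=S(\theta')\ \Longrightarrow\ S(\theta+\phi)=S(\theta'+\phi).
\end{equation}
Let $W$ be the set of $w$ such that $S(\theta+tw)=S(\theta)$ whenever $t$ is real and both arguments are positive. This set is closed under scaling. It is also closed under addition, because a segment in direction $w+w'$ inside the open orthant can be followed by small alternating steps along $w$ and $w'$.

It suffices to show that $W$ contains a unit vector from every subspace $V$ of dimension $m+1$. For $r>0$, apply the Borsuk--Ulam theorem to the map $u\mapsto S(r(2\cdot\one+u))$ on the unit sphere of $V$. It gives a unit vector $u_r$ with
\[
S(r(2\cdot\one+u_r))=S(r(2\cdot\one-u_r)).
\]
By~(\ref{eq:translate}), $S(\theta+2ru_r)=S(\theta)$ whenever all coordinates of $\theta$ exceed $3r$.

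Let $u_r\to u$ along a sequence $r\to0$. Suppose that $t>0$ and that $\theta$ and $\theta+tu$ are positive. For small $r$ in the sequence, we can take $\lfloor t/(2r)\rfloor$ steps of $2ru_r$ from $\theta$ without changing $S$. Continuity gives $S(\theta+tu)=S(\theta)$. Negative $t$ follows by exchanging the endpoints. Thus $u\in W$.
\end{proof}

We now choose a family whose curves are easy to read. Let $h=4/(N+1)$ and $v_i=3+ih$ for $0\le i\le N+1$. Only $v_1,\dots,v_N$ are used in $A_\theta$. Put
\[
\tau=\sum_i\theta_i,\qquad d=\sum_i\theta_i(1-1/v_i).
\]

\begin{lemma}\label{lem:curve}
If $\tau\le1$ and $v\in[3,7]$, then $\log v-d\in[0,2]$ and
\begin{align*}
F_\theta(v)&\triangleq\delta_{A_\theta}(\log v-d)\\
&=e^{-\tau}\sum_i\theta_i(1-v/v_i)_++R(v).
\end{align*}
Here $R$ is affine, depends only on $\tau$ and $d$, and has slope at most $\tau^2/2$ in absolute value. In particular, for $1\le i\le N$,
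\begin{equation}\label{eq:second}
F_\theta(v_{i-1})-2F_\theta(v_i)+F_\theta(v_{i+1})=e^{-\tau}h\theta_i/v_i.
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from $0\le d\le1$. If the Poisson counts are $n_i$, then $L=\sum_in_i\log v_i-d$. Therefore $F_\theta(v)=\E(1-v/\prod_iv_i^{n_i})_+$.

A total count of $0$ contributes nothing, and a total count of $1$ contributes the displayed sum. For a total count $r\ge2$, the product exceeds $9$, so the positive part can be dropped. These terms give
\[
R(v)=e^{-\tau}\sum_{r\ge2}\frac{\tau^r-v(\tau-d)^r}{r!}.
\]
For~(\ref{eq:second}), note that only the $i$th summand fails to be affine on $[v_{i-1},v_{i+1}]$.
\end{proof}

By~(\ref{eq:second}), if $\theta$ and $\theta'$ have the same $\tau\le1$ and the same $d$, then
\begin{equation}\label{eq:gap}
\max_{0\le\eps\le2}|\delta_{A_\theta}(\eps)-\delta_{A_{\theta'}}(\eps)|\gtrsim\|\theta-\theta'\|_\infty/N.
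\end{equation}
Let $W_0\subseteq W$ consist of the directions that also preserve $\tau$ and $d$. Its codimension is at most $m+2$.

\begin{proposition}[Optimality]\label{prop:lower}
Every deterministic ledger of size $m$, with any decoder, has error $\gtrsim m^{-3/2}$ for some Poisson pair and some $\eps\in[0,2]$. Every random ledger of size $m$ has expected error $\gtrsim m^{-2}$ for some such pair and $\eps$.
\end{proposition}

\begin{proof}
Take $N=2(m+2)$, and let $\Pi$ be the orthogonal projection onto $W_0$. Then $\sum_i\Pi_{ii}\ge N/2$ and $\|\Pi e_i\|_2^2=\Pi_{ii}$.

Case I: deterministic ledgers. Choose $i$ with $\Pi_{ii}\ge1/2$, and let $\nu=\Pi e_i/\|\Pi e_i\|_1$. By Cauchy--Schwarz, $\nu_i\ge1/\sqrt{2N}$. Split $\nu$ into positive and negative parts, and put
\[
\theta=\nu_++\one/(2N),\qquad\theta'=\nu_-+\one/(2N).
\]
These vectors have $\tau=1$, the same $d$, and the same ledger. By~(\ref{eq:gap}), their curves differ by $\gtrsim N^{-3/2}$ at some point. There the decoder misses one of them by at least half the difference.

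Case II: random ledgers. Suppose that the expected error is always at most $\gamma$. Draw $\theta=U/N$, where the $U_i$ are independent with density $2\sin^2(\pi u)$ on $(0,1)$. Given $S(\theta)$, $\tau$, and $d$, substitute the decoder's estimates into~(\ref{eq:second}) and solve for $\theta_i$. The result $\hat\theta_i$ satisfies $\E|\hat\theta_i-\theta_i|\lesssim N\gamma$.

Now fix the ledger's coins. Let $\Phi$ be the square root of the density of $U$, extended by zero to $\mathbb R^N$. Its partial derivatives are orthogonal in $L^2$ and have norm $\pi$. Hence $\|\Phi(\cdot+w)-\Phi\|_2\le\pi\|w\|_2$, and this bounds the total variation distance between $U$ and $U-w$.

Take $w=\Pi e_i/7$. The two densities then overlap in mass at least $1/2$. On the overlap, replacing $U$ by $U+w$ preserves $\hat\theta_i$ and changes $\theta_i$ by $\Pi_{ii}/(7N)$. The triangle inequality gives
\[
2\E_\theta|\hat\theta_i-\theta_i|\ge\Pi_{ii}/(14N).
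\]
Sum over $i$ and average over the coins. We obtain $N^2\gamma\gtrsim1$.
\end{proof}

The random R\'enyi ledger is nearly optimal even without the requirement of composition.

\begin{proposition}\label{prop:bits}
Suppose that a $b$-bit description of a pair, possibly using public coins, determines its curve on all of $[0,2]$ to within $\gamma$ with probability at least $1/2$. For sufficiently small $\gamma$, this requires $b\gtrsim\gamma^{-1/2}$.
\end{proposition}

\begin{proof}
Let $N$ be a multiple of $3$, and start from $\theta=\one/N$. Split the coordinates into consecutive triples. On the triple centered at $i$, either do nothing or add $(v_{i-1},-2v_i,v_{i+1})/(15N)$. This preserves positivity, $\tau$, and $d$.

By~(\ref{eq:gap}), the resulting $2^{N/3}$ curves are pairwise more than $2\gamma$ apart for a suitable $N\asymp\gamma^{-1/2}$. For some value of the coins, at least half of them are decoded correctly. These have distinct descriptions, so $b\ge N/3-1$.
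\end{proof}

To defeat a decoder with slack in $\eps$, we need two pairs with the same ledger, one of which has very little mass beyond the threshold.

\begin{proposition}\label{prop:lowerslack}
If $\gamma\le\Delta^3$, a deterministic ledger that achieves~(\ref{eq:slack}) for all Poisson pairs and all $\eps\in[0,2]$ has size $m\gtrsim1/\Delta$.
\end{proposition}

\begin{proof}
We may assume that $\Delta$ is small. Let $N=\lfloor1/(5000\Delta)\rfloor-1$, so that $\Delta\le h/20000$. Suppose that $m+2\le N/6$.

Write $W_0$ as the kernel of a matrix with full row rank and columns $a_1,\dots,a_N$. Put $\zeta=N^{-3}$ and
\[
M_i=\sum_{j\le i}a_ja_j^\top+\zeta^2\sum_{j>i}a_ja_j^\top.
\]
Then $\det M_N/\det M_0\le\zeta^{-2(m+2)}\le N^N$. Also,
\[
\frac{\det M_i}{\det M_{i-1}}=1+(1-\zeta^2)\,a_i^\top M_{i-1}^{-1}a_i.
\]
Some $i$ therefore has $a_i^\top M_{i-1}^{-1}a_i\le N$.

Let $w_j=1$ for $j<i$ and $w_j=\zeta^2$ for $j\ge i$. Set $c_j=w_ja_j^\top M_{i-1}^{-1}a_i$. Then $\sum_jc_ja_j=a_i$ and $\sum_jc_j^2/w_j\le N$. By Cauchy--Schwarz,
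\[
\sum_{j<i}|c_j|\le N,\qquad\sum_{j\ge i}|c_j|\le N^{-2}.
\]

The vector $\nu=N^{-2}(e_i-c)$ lies in $W_0$. Hence $\theta=\nu_++N^{-5}\one$ and $\theta'=\nu_-+N^{-5}\one$ have the same ledger, $\tau$, and $d$. They satisfy
\[
\tau\le\frac2N,\qquad\theta_i\ge\frac1{2N^2},\qquad\sum_{j\ge i}\theta'_j\le\frac2{N^4}.
\]
Take $\eps=\log v_{i-1}-d+\Delta$, which lies in $[0,2]$. We have $v_{i-1}e^{2\Delta}\le v_{i-1}+21\Delta\le v_i-h/2$. For large $N$, Lemma~\ref{lem:curve} gives
\begin{align*}
&\delta_{A_\theta}(\eps+\Delta)-\delta_{A_{\theta'}}(\eps-\Delta)\\
&\qquad\ge\frac1e\Big(\frac h{28N^2}-\frac2{N^4}\Big)-\frac{42\Delta}{N^2}
\ge\frac h{100N^2}>2\Delta^3.
\end{align*}
No single estimate can satisfy~(\ref{eq:slack}) for both pairs.
\end{proof}

\section{Real Orders}\label{s:real}

Complex orders are essential to our upper bounds. Real orders fall short even when their values are known exactly and the decoder is unrestricted.

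\begin{proposition}\label{prop:real}
Fix any $m$ real orders. They may include $1$ (the Kullback--Leibler divergence) and $\infty$. There are two pairs, each with finitely many outputs and bounded loss, whose R\'enyi divergences agree at these orders and whose values $\delta(0)$ differ by $\gtrsim1/\log(m+2)$. If both pairs must satisfy $|L|\le1$, the difference can still be made $\gtrsim1/m$.
\end{proposition}

\begin{proof}
Let $\mathcal E$ be the real span of $e^y$, $e^{-y}$, $ye^y$, and the functions $e^{(2\alpha-1)y}$ for the given finite orders $\alpha$. Suppose that some $p\in\mathcal E$ satisfies
\begin{equation}\label{eq:approx}
|p(y)-e^{-|y|}|\le\gamma e^{|y|}
\end{equation}
for all real $y$, where $\gamma\le1/40$. Growth at infinity excludes the term $ye^y$ and all exponents outside $[-1,1]$.

Put $s=40\gamma$ and
\[
q(y)=2\cosh(s)\,p(y)-p(y+s)-p(y-s).
\]
The same operation applied to $e^{-|y|}$ gives $2\sinh((s-|y|)_+)$, and $q$ is within $9\gamma e^{|y|}$ of this function. Consequently $|q(y)|\le3se^{|y|}$ and $q(0)-q(s)\ge s$. So $|q'|\ge1$ somewhere in $[0,s]$. Lemma~\ref{lem:bernstein} in the Appendix now gives $1\lesssim s\log(m+2)$.

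Thus~(\ref{eq:approx}) is infeasible for some $\gamma\asymp1/\log(m+2)$. Each constraint defines a closed subset of the finite-dimensional space $\mathcal E$, and finitely many of them confine $p$ to a bounded set. By compactness,~(\ref{eq:approx}) is already infeasible on a finite set of points. Linear programming duality gives weights $\nu_y$ on these points that annihilate $\mathcal E$ and satisfy
\[
\sum_y|\nu_y|e^{|y|}=1/2,\qquad\sum_y\nu_ye^{-|y|}>\gamma/2.
\]

Define two pairs by $P_\pm(y)=(\nu_y)_\pm e^y$ and $Q_\pm(y)=(\nu_y)_\pm e^{-y}$. They lack the same amount of $P$-mass and the same amount of $Q$-mass, each at least $1/2$. Complete both with the same two extra outputs, one of which has the largest likelihood ratio in either pair.

The divergences of order $\infty$ then agree. Those of the other given orders agree because $\nu$ annihilates $\mathcal E$. Since $1-\delta(0)=\sum\min(P,Q)$, the values $\delta(0)$ differ by more than $\gamma/2$.

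For the second claim, impose~(\ref{eq:approx}) only on $[-1/2,1/2]$, and take $s\le1/8$. We use an inequality of Borwein and Erd\'elyi~\cite{BE96}. A constant plus a linear combination of $n$ real exponentials satisfies
\[
|q'(y)|\le\frac{2n-1}{\min(y-a,b-y)}\max_{[a,b]}|q|\qquad(a<y<b).
\]
The term $ye^y$ is covered by taking a limit. Applied on $[-1/4,1/4]$, this gives $\gamma\gtrsim1/m$. The outputs constructed above now have loss $2y\in[-1,1]$. The missing masses have ratio in $[1/2,2]$, so they can be split into one small output of loss $1$ and another of loss in $[-1,1]$.
\end{proof}

\section{Basic Mechanisms}\label{s:basic}

Table~\ref{tab:mechanisms} lists the moments of the standard dominating pairs. The first three rows are the formulas of~\cite{Mir17}, continued analytically. The last uses the extremal pair of Kairouz et al.~\cite{KOV15}. The ledger of a composition of $k$ such mechanisms takes $O(km)$ evaluations of elementary functions.

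\begin{table*}
\centering
\begin{tabular}{ll}
\toprule
\textbf{Mechanism} & \textbf{Moment $H(z)$}\\
\midrule
Randomized response with parameter $p$ & $p^z(1-p)^{1-z}+(1-p)^zp^{1-z}$\\
Laplace, sensitivity $1$, scale $b$ & $\big(ze^{(z-1)/b}+(z-1)e^{-z/b}\big)/(2z-1)$, extended continuously to $z=1/2$\\
Gaussian, sensitivity $1$, variance $\sigma^2$ & $\exp\big(z(z-1)/(2\sigma^2)\big)$\\
Generic $(\eps_0,\delta_0)$-DP & $1-\delta_0$ times the first row, with $p=e^{\eps_0}/(1+e^{\eps_0})$\\
\bottomrule
\end{tabular}
\medskip
\caption{Ledger entries for basic mechanisms.}\label{tab:mechanisms}
\end{table*}

Mironov suggested exploiting the constraints that pure differential privacy places on the R\'enyi curve. We use such a constraint to turn Proposition~\ref{prop:refine} into a multiplicative guarantee with no slack in $\eps$.

\begin{proposition}\label{prop:relative}
Let $0<\eps_0,\eta\le1$ and $\Lambda\ge1$. There are
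\[
O\big(\Lambda^{3/2}\eta^{-2/3}\log(2/\eps_0)\big)
\]
fixed orders and a decoder with the following property. Let $A$ be any finite product of Gaussian pairs and pairs with $|L|\le\eps_0$. Suppose that $B_\alpha(\eps)$ is minimized over $\alpha>1$ at a point of $[2,1+1/\eps_0]$, that the minimum is at most $1/e$, and that $\delta_A(\eps)\ge e^{-\Lambda}$. Then
\[
|\hat\delta(\eps)-\delta_A(\eps)|\le\eta\,\delta_A(\eps).
\]
The same bound holds in expectation with $O(\Lambda^{5/4}\eta^{-1/2}\log(2/\eps_0))$ random orders.
\end{proposition}

\begin{proof}
Let the minimum be $e^{-I}$, attained at $1+\lambda_*$. Then $K'(\lambda_*)=\eps$ and $1\le I\le\Lambda$. Put $V=\lambda_*^2K''(\lambda_*)$.

Under any tilt, the third cumulant of each component is at most $2\eps_0$ times its variance in absolute value. Hence $|K'''|\le2\eps_0K''$, and $K''$ stays within a factor $e^2$ of $K''(\lambda_*)$ on $[0,2\lambda_*]$. In particular,
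\[
I=\int_0^{\lambda_*}\mu K''(\mu)\dd\mu\asymp V,
\]
so $1\lesssim V\lesssim\Lambda$.

We first bound $\delta_A(\eps)$ from below. Under the law tilted by $e^{\lambda_*L}$, the variable $Y=\lambda_*(L-\eps)$ has mean $0$ and variance $V$. It is a sum of independent centered terms, each Gaussian or bounded by $2$. For $y\ge0$, concavity gives $1-e^{-y/\lambda_*}\ge(1-e^{-y})/\lambda_*$. Taking expectations under the tilted law,
\[
\delta_A(\eps)\ge\frac{e^{-I}}{\lambda_*}\E\,e^{-Y}(1-e^{-Y})_+.
\]

Case I: $V\ge441$. Split the Gaussian terms into small independent pieces. By the Berry--Esseen theorem, the distribution function of $Y$ is within $2/\sqrt V$ of that of $N(0,V)$. Therefore $\Pr[1<Y\le21]\ge(4.8-4)/\sqrt V$.

Case II: $V<441$. Now $V\asymp1$ and $\E Y^4\lesssim1$. H\"older's inequality gives $\E Y_+=\E|Y|/2\gtrsim1$. Since $\E[Y;Y>C]\le V/C$, we have $\E[Y;0<Y\le C]\gtrsim1$ for a large constant $C$.

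In both cases
\begin{equation}\label{eq:deltalower}
\delta_A(\eps)\gtrsim e^{-I}/(\lambda_*\sqrt\Lambda).
\end{equation}

Now take $\lambda_j=(1+\Lambda^{-1/2})^j$, from $j=0$ up to the first value at least $1/\eps_0$. There are $O(\sqrt\Lambda\log(2/\eps_0))$ such values. For each, record the order $1+\lambda_j$ and the $m$ orders of Proposition~\ref{prop:refine}. The decoder uses the value $\lambda=\lambda_j$ that minimizes $B_{1+\lambda_j}(\eps)$.

By strict convexity of $K$, this is one of the grid points enclosing $\lambda_*$. So $\lambda\in[\lambda_*/2,2\lambda_*]$ and $|\lambda-\lambda_*|\le\lambda_*/\sqrt\Lambda$. Taylor's theorem gives
\begin{gather*}
B_{1+\lambda}(\eps)\lesssim e^{-I},\qquad\lambda^2K''(\lambda)\lesssim\Lambda,\\
\lambda|K'(\lambda)-\eps|\lesssim\sqrt\Lambda.
\end{gather*}
By Proposition~\ref{prop:refine} and~(\ref{eq:deltalower}), the relative error is $\lesssim\Lambda^{3/2}m^{-3/2}$. With random orders its expectation is $\lesssim\Lambda^{3/2}m^{-2}$. Take $m\asymp\Lambda\eta^{-2/3}$ or $m\asymp\Lambda^{3/4}\eta^{-1/2}$, respectively.
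\end{proof}

\section{Discussion}\label{s:discussion}

\leader{Values and upper bounds.} An RDP statement is an inequality, and it stays true when its parameter is increased. A ledger entry is the value of a moment of a dominating pair. Entries cannot be rounded up one at a time to obtain a safer guarantee. The guarantee comes from adding the decoder's error bound to its estimate. For instance, Proposition~\ref{prop:slack} certifies $(\eps+\Delta,\hat\delta(\eps)+\gamma)$-DP.

\leader{Adaptivity.} Queries may depend on earlier answers, but their dominating pairs must be fixed in advance. This restriction comes from exact accounting itself, which is not valid in general for adaptively chosen pairs~\cite{Regehr26}. With random orders, the pairs must also be independent of the orders. Proposition~\ref{prop:lower} shows that this independence is needed to improve on $m^{-3/2}$.

\leader{Exact composition.} A ledger depends only on the composite pair. Different parties can therefore merge their reports in any order and grouping, and obtain the same result. An accountant that rediscretizes as it runs need not have this property. Propositions~\ref{prop:lower} and~\ref{prop:lowerslack} do not cover such accountants, while Proposition~\ref{prop:bits} does.

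\section{Conclusions and Open Questions}\label{s:conclusions}

For dominating pairs fixed in advance and a fixed range of $\eps$, finite vectors of R\'enyi divergences support accounting to any prescribed accuracy. Specifically:
\begin{itemize}
\item Fixed complex orders have error $\Theta(m^{-3/2})$, and random ones have expected error $\Theta(m^{-2})$. No continuous, exactly composable summary of the same kind has a better rate.
\item The number of orders does not depend on the mechanisms or on the length of the composition.
\item Fixed real orders need $\exp(\Omega(1/\gamma))$ entries to reach worst-case error $\gamma$.
\end{itemize}

Several questions remain.
\begin{itemize}
\item Propositions~\ref{prop:slack} and~\ref{prop:lowerslack} differ by a factor of $\log^2(1/\gamma)$. What is the exact size as a function of both $\Delta$ and $\gamma$?
\item Our lower bounds use Poisson pairs. How small can a ledger be if it only has to handle the mechanisms of Table~\ref{tab:mechanisms}?
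\item We have not optimized constants or evaluated the orders numerically. Which orders are best when only a few dozen entries are available?
\end{itemize}

\appendix

\section{Two Facts about Exponential Sums}

We use van der Corput's lemma~\cite[Chapter VIII]{Stein93} in the following form. If a real phase $\psi$ satisfies $|\psi''|\ge\rho>0$ on an interval, then over that interval
\[
\Big|\int ae^{\ii\psi}\Big|\lesssim\rho^{-1/2}\big(\|a\|_\infty+\|a'\|_1\big).
\]

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
It suffices to use $O(m)$ nodes and then rescale $m$. For bounded $m$ the empty sum will do.

\emph{Bands.} Fix a smooth function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Set $G_1=G\chi$ and
\[
G_T(t)=G(t)\big(\chi(t/T)-\chi(2t/T)\big),\quad T=2,4,8,\dots
\]
Then $G=\sum_TG_T$, the function $G_T$ is supported in $[-2T,2T]$, and $|G_T^{(r)}|\lesssim T^{-2-r}$ for $r\le4$. By integration by parts, its inverse transform $g_T$ satisfies
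\begin{equation}\label{eq:band}
|g_T(y)|\lesssim T^{-1}(1+T|y|)^{-4},\qquad\|g_T\|_1\lesssim T^{-2}.
\end{equation}
Discard the bands with $T>m^2$, at a cost of $O(m^{-2})$. For each remaining band put
\[
\rho=m/T,\qquad n=\big\lceil m\min(\rho,1/\rho)^{1/4}\big\rceil.
\]
Then $n\ge m^{3/4}$, and the values of $n$ sum to $O(m)$. Both constructions below use $O(n)$ nodes in band $T$, with coefficients whose absolute values sum to $O(1/T)$. This gives the claimed number of nodes and the bound on $\sum_j|c_j|$.

\emph{Fixed nodes.} Substitute $t=T(s^2-3)$ for $1\le s\le\sqrt5$, and put $\xi=Ty$. Then
\[
g_T(y)=\frac{e^{-3\ii\xi}}T\int a(s)e^{\ii\xi s^2}\dd s,
\]
where $a(s)=T^2sG_T(T(s^2-3))/\pi$ on $[1,\sqrt5]$ and $a=0$ elsewhere. The function $a$ is smooth, and it and its first four derivatives are $O(1)$.

Replace the integral by its Riemann sum over $s\in n^{-1}\mathbb Z$. This is a sum of exponentials in $y$ with nodes
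\[
t=T(j^2/n^2-3),\qquad n\le j\le\sqrt5\,n,
\]
and coefficients $a(j/n)/(nT)$. By Poisson summation, the error is at most $T^{-1}\sum_{\ell\ne0}|J(\ell n)|$, where
\[
J(u)=\int a(s)e^{\ii(\xi s^2-2\pi us)}\dd s.
\]

If $|u|\ge|\xi|$, the first derivative of the phase has modulus at least $(2\pi-2\sqrt5)|u|\ge|u|$ on the support of $a$. Its second derivative has modulus at most $2|u|$, and the higher ones vanish. Four integrations by parts give $|J(u)|\lesssim|u|^{-4}$.

There are at most $2|\xi|/n$ other terms, and there are none unless $|\xi|>n$. Each is $O(|\xi|^{-1/2})$ by van der Corput's lemma. The error in band $T$ is therefore
\[
\lesssim\frac1{Tn^4}+\one\{|y|>n/T\}\frac{|y|^{1/2}}{n\sqrt T}.
\]
The first terms sum to $O(m^{-3})$. For $\rho<1$ we have $1/(n\sqrt T)\le m^{-3/2}\rho^{1/4}$, so these bands contribute $O(m^{-3/2}|y|^{1/2})$. For $\rho\ge1$ we have $1/(n\sqrt T)\le m^{-3/2}\rho^{3/4}$, and the indicator requires $\rho^{3/4}<|y|$. These bands contribute $O(m^{-3/2}|y|^{3/2})$. This proves the first claim.

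\emph{Random nodes.} Draw $U$ uniformly from $[1,2]$. In band $T$, put $p_0=n/T$ and $p=Up_0$. Approximate $g_T(y)$ by
\[
\frac1p\sum_{j\in\mathbb Z}G_T(2\pi j/p)\,e^{2\pi\ii jy/p}=\sum_{\ell\in\mathbb Z}g_T(y+\ell p).
\]
Only $O(n)$ terms on the left are nonzero. The error consists of the terms on the right with $\ell\ne0$.

For $\ell\ge1$, the variable $\ell p$ has density $1/(\ell p_0)$ on $[\ell p_0,2\ell p_0]$. The values of $\ell$ whose intervals contain a given point lie in $[\ell_0,2\ell_0]$, where $\ell_0$ is the least of them. Their densities thus sum to at most $2/p_0$. The same holds for negative $\ell$. By~(\ref{eq:band}),
\[
\E\sum_{\ell\ne0}|g_T(y+\ell p)|\le\frac{2\|g_T\|_1}{p_0}\lesssim\frac1{Tn}.
\]
If $|y|\le p_0/2$, then $|y+\ell p|\ge|\ell|p_0/2$, and~(\ref{eq:band}) gives the better bound $O(T^{-1}n^{-4})$. These bounds again sum to $O(m^{-3})$.

It remains to sum $1/(Tn)$ over the bands with $|y|>p_0/2$. For $\rho<1$ it is at most $m^{-2}\rho^{3/4}$, which sums to $O(m^{-2})$. For $\rho\ge1$ it is at most $m^{-2}\rho^{5/4}$, and only bands with $\rho^{3/4}<2|y|$ occur. These contribute $O(m^{-2}|y|^{5/3})$, which proves the second claim.
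\end{proof}

The second fact says that a sum of real exponentials with controlled growth varies slowly.

\begin{lemma}\label{lem:bernstein}
Let $q(y)=\sum_{j=1}^nc_je^{b_jy}$, where $n\ge2$ and $b_j\in[-1,1]$. If $|q(y)|\le e^{|y|}$ for all real $y$, then $|q'(y)|\lesssim\log n$ on $[-1,1]$.
\end{lemma}

\begin{proof}
The function $w(z)=\tan(\pi z/8)$ maps the strip $|\RE z|<2$ into the unit disc. Put $u_j=w(b_j)^2\in[0,1)$ and
\[
\Psi(z)=\prod_{j=1}^n\frac{u_j-w(z)^2}{1-u_jw(z)^2}.
\]
Then $\Psi(b_j)=0$. Each factor has modulus at most $1$, and its distance from $1$ is
\[
\frac{(1-u_j)|1+w^2|}{|1-u_jw^2|}\le|1+w^2|=|\cos(\pi z/8)|^{-2}.
\]
Hence $|1-\Psi(z)|\lesssim ne^{-\pi|\IM z|/4}$ for $|\RE z|\le3/2$.

For $|\IM\zeta|<\pi/4$, define the analytic function
\[
\kappa(\zeta)=\frac1{2\pi\ii}\int_{\RE z=0}(1-\Psi(z))e^{-z\zeta}\dd z.
\]
Shifting the contour to $\RE z=\pm3/2$ gives $|\kappa(\zeta)|\lesssim ne^{-3|\RE\zeta|/2}$ for $|\IM\zeta|\le1/2$. By Fourier inversion, $\int\kappa(x)e^{b_jx}\dd x=1-\Psi(b_j)=1$. Therefore
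\[
q(\zeta)=\int_{\mathbb R}\kappa(x-\zeta)q(x)\dd x,
\]
first for real $\zeta$ and then, by analyticity, for $|\IM\zeta|\le1/2$. It follows that $|q(\zeta)|\lesssim ne^{|\RE\zeta|}$ in this strip.

The function $q(\zeta)e^{-\zeta^2}$ is thus $O(n)$ in the strip and $O(1)$ on the real axis. By the three-lines theorem, it is $O(n^{2|\IM\zeta|})$. In particular, $q=O(1)$ on every disc of radius $1/(4\log n)$ centered in $[-1,1]$. Cauchy's estimate completes the proof.
\end{proof}

\end{document}
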